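\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Tt}{{\mathbb{T}}}
\newcommand{\Hh}{{\overline{H}}}
\newcommand{\Aa}{{\mathcal{A}}}
\newcommand{\Ff}{{\mathcal{F}}}
\newcommand{\Ll}{{\mathcal{L}}}
\newcommand{\Mm}{{\mathcal{M}}}
\newcommand{\Pp}{{\mathcal{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cqd}{\hfill $\blacksquare$\medskip}
\newcommand{\Pf}{{\noindent \sc Proof. \ }}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title[Selection of Mather measures]{Selection of Mather measures beyond the logarithmic transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which Mather measures are limits of stochastic Mather measures, for Tonelli Lagrangians whose Hessian in the velocity need not match the noise. We assume that the Aubry set is a hyperbolic basic set with one expanding direction and non-lattice multipliers, and that critical solutions are $C^{2,\alpha}$ on it in the sense of Whitney. We find the term of order $\sigma^2$ in the effective Hamiltonian. We also prove that every limit measure minimizes a convex functional, obtained from a second cell problem. For mechanical Lagrangians this functional is the known combination of entropy and Lyapunov exponents. In general it is not affine, already on $\Tt^3$. When it is not, no lower semicontinuous affine functional describes the selection for all the Lagrangians $L+D\phi\cdot v$.
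\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Our aim is to identify the Mather measures that are selected by a vanishing noise, when the Hamilton-Jacobi equation cannot be turned into a linear eigenvalue problem. Let $L(x,v)$ be a Tonelli Lagrangian on $\Tt^n\times\Rr^n$. The stochastic Mather measure $\mu_\sigma$, introduced by Gomes \cite{G}, minimizes $\int Ld\mu$ among the probability measures such that
$$
\int \Big(\frac{\sigma^2}{2}\Delta\phi+v\cdot D\phi\Big)d\mu=0
$$
for all smooth periodic $\phi(x)$. The minimum is $-\Hh_\sigma$, where $\Hh_\sigma$ is the constant in the cell problem
\begin{equation}
\label{cell}
-\frac{\sigma^2}{2}\Delta u_\sigma+H(Du_\sigma,x)=\Hh_\sigma.
\end{equation}
The case $\sigma=0$ is Mather's problem \cite{Mat,Man}. The paper \cite{G} ends by showing that the limits of $\mu_\sigma$ as $\sigma\to0$ belong to the set $\Mm$ of Mather measures. It leaves open which ones occur.

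We answer this question under three hypotheses, stated in full in section \ref{setting}. The Aubry set is a hyperbolic basic set. Critical solutions are $C^{2,\alpha}$ on it in the sense of Whitney, and it has one expanding direction. Its multipliers satisfy a non-lattice condition. For $n=3$ the condition on the number of expanding directions follows from the others. Such an Aubry set has positive entropy, and $\Mm$ is infinite dimensional. We assume no relation between $L_{vv}$ and the noise. The main result (theorem \ref{main}) is that
\begin{equation}
\label{expansion}
\Hh_\sigma=\Hh_0-\sigma^2\min_{\mu\in\Mm}\Big(\int fd\mu+I(\mu)\Big)+o(\sigma^2),
\end{equation}
and that every limit of $\mu_\sigma$ attains the minimum. Here $f$ is one half of the Whitney Laplacian of a critical solution. The functional $I$ is convex and is computed from a scalar control problem.

Let $\lambda(\mu)$ be the exponent of the expanding direction and $h(\mu)$ the entropy. Let $\kappa$ be the value of the form $H_{pp}$ on the unit covector that annihilates the other directions. We show that
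$$
\frac{\lambda(\mu)-h(\mu)}{\max\kappa}\leq I(\mu)\leq\frac{\lambda(\mu)-h(\mu)}{\min\kappa}.
$$
Thus an equilibrium state is selected if $\kappa$ is constant. One might expect an entropy formula with other weights when $\kappa$ varies. This is false. Such formulas are affine in $\mu$, and under an explicit open condition $I$ is not affine (theorem \ref{nonaffine}).

The reason is a delay. A displacement of size $\sigma$ becomes visible only after a time of order $|\log\sigma|$. The control applied now therefore chooses the orbit to be followed much later, while its price depends on the present position. A limit measure is both the distribution of the prices and the distribution of the outcomes. Alternating between two measures can then be cheaper than the average cost of staying with each.

The paper is arranged as follows. Section \ref{setting} contains the hypotheses, and section \ref{slices} describes the Aubry set at small scales. The scalar control problem is studied in section \ref{scalar}. It leads to a second cell problem, whose unknown is a function on $\Mm$ (section \ref{second}). We then bound $\Hh_\sigma$ from both sides (section \ref{asymptotics}) and prove (\ref{expansion}) (section \ref{convergence}). The last two sections treat entropy (section \ref{entropy}) and examples (section \ref{examples}).

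The selection problem was studied by Jauslin, Kreiss and Moser \cite{JKM} and by Bessi \cite{Bes}. The work closest to ours is that of Anantharaman \cite{An}. For Lagrangians to which the logarithmic transform applies, and under nondegeneracy assumptions, she proved that the limit measures satisfy a variational principle involving entropy and Lyapunov exponents. Kifer \cite{K} had related principal eigenvalues to topological pressure for small random perturbations of hyperbolic systems. Both works rest on a linear operator. For general Tonelli Lagrangians, the selection results known to us require the Aubry set to be a finite union of hyperbolic closed orbits and equilibria \cite{AIPS,IS}; see \cite{ABB} for a related control problem. Without hypotheses on the Aubry set, Tu and Zhang \cite{TZ} proved that $\Hh_\sigma-\Hh_0=O(\sigma^2)$. An example of Liu, Tran and Yu, discussed in \cite{MNT}, shows that $u_\sigma$ need not converge.

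We borrow several tools: the second derivative estimate of \cite{G}, the stochastic Hamiltonian system of \cite{CGT}, Parry's idea of measuring time by expansion \cite{P}, and Ma\~n\'e's genericity argument \cite{Man}. We do not treat Aubry sets with several expanding directions or with lattice multipliers.

\section{Stochastic Mather measures and the Aubry set}
\label{setting}

In this section we recall the facts that we use and state the hypotheses. Then we expand the action around an orbit of the Aubry set.

The Lagrangian is smooth and superlinear, $L_{vv}>0$, and
$$
H(p,x)=\sup_v\,(-p\cdot v-L(x,v)).
$$
We identify $(x,v)$ with $(x,p)$ through $p=-L_v$. The Hamiltonian flow $\Phi_t$ is $\dot x=-H_p$, $\dot p=H_x$. We normalize $\Hh_0=0$ and write
$$
e_\sigma=-\Hh_\sigma/\sigma^2.
$$

We may modify $L$ so that it equals $C|v|^2-C'$ for large $|v|$. Indeed, for the modified Lagrangian (\ref{cell}) has smooth solutions, which are Lipschitz and semiconcave uniformly in $\sigma$ \cite{G,AIPS}. The equation then gives $H(Du_\sigma,x)\leq\max H(0,\cdot)+C\sigma^2$, so the modification has no effect for small $\sigma$.

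The measure $\mu_\sigma$ is the law of $Z_t=(X_t,Du_\sigma(X_t))$, where $X$ is the stationary solution of
$$
dX=v\,dt+\sigma dW
$$
with $v=-H_p(Du_\sigma(X),X)$. For any square integrable control $v$, It\^o's formula gives
\begin{equation}
\label{verif}
u_\sigma(x)+\sigma^2e_\sigma T\leq E\Big[\int_0^TL\,dt+u_\sigma(X_T)\Big],\qquad X_0=x.
\end{equation}
By \cite[section 7]{G} (see also \cite[lemma 3.4]{TZ}),
\begin{equation}
\label{hess}
\int|D^2u_\sigma|^2d\mu_\sigma\leq C.
\end{equation}
Constants $C,c>0$ never depend on $\sigma$, on the time horizon $T$, or on the points involved.

Let $\Aa\subset\{H=0\}$ be the Aubry set, with points $a=(x_a,p_a)$. It is a compact invariant Lipschitz graph, and $\Mm$ is the set of its invariant probability measures. By Bernard's theorem \cite{Ber} there is $w\in C^{1,1}(\Tt^n)$ with $H(Dw,x)\leq0$, strictly outside the projection of $\Aa$, and $Dw(x_a)=p_a$. Thus $L+Dw\cdot v\geq0$, with equality exactly on $\Aa$. Applying It\^o's formula to mollifications of $w$ we get, for stopping times $\tau\leq T$,
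\begin{equation}
\label{sub1}
E\Big[\int_\tau^TL\,dt+w(X_T)-w(X_\tau)\Big]\geq-C\sigma^2E(T-\tau),
\end{equation}
and
\begin{equation}
\label{sub2}
0\leq\int(L+Dw\cdot v)d\mu_\sigma\leq(e_\sigma+C)\sigma^2.
\end{equation}

Our first two hypotheses are the following.
\begin{itemize}
\item[(H1)] $\Aa$ is a basic set of the flow on $\{H=0\}$. That is, it has no equilibria, it is hyperbolic with splitting $E^u\oplus E^0\oplus E^s$, and it is locally maximal and transitive. It is not a single closed orbit.
\item[(H2)] There is $S\in C^{2,\alpha}(\Tt^n)$, $\alpha>0$, with $S(x_a)=w(x_a)$ and $DS(x_a)=p_a$ on $\Aa$. The graphs $\Ll(a)$ of the matrices $G(a)=D^2S(x_a)$ are invariant under $D\Phi_t$ and meet $E^u$ in a line.
\end{itemize}

\begin{pro}
Let $n=3$ and assume {\rm(H1)}. Then the second sentence of {\rm(H2)} follows from the first. In particular, {\rm(H2)} holds if some critical subsolution is $C^{2,\alpha}$ near the projection of $\Aa$.
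\end{pro}
\Pf
The limit directions of chords of $\Aa$ issuing from $a$ lie in $\Ll(a)$, and their span is invariant. They include $E^0$. They also include a vector of $E^u$ and one of $E^s$, because the stable and unstable slices of $\Aa$ have no isolated points. These three vectors span $\Ll(a)$. For the last claim, note that all critical subsolutions have gradient $p_a$ at $x_a$. By transitivity they agree on the projection of $\Aa$ up to a constant.
\cqd

We use standard properties of basic sets \cite{FH,BR,PP}. The invariant bundles are H\"older, and local product structure and shadowing hold. Closed orbit measures are dense in $\Mm$. The entropy $h$ is affine and upper semicontinuous. Each H\"older function has a unique equilibrium state, which determines the function up to a constant and a coboundary. We decrease $\alpha$ when necessary.

The Lagrangian space $\Ll$ contains $E^0$, so it is tangent to the energy level. Its quotient by $(\Ll\cap E^u)\oplus E^0$ embeds in $E^s$ and is uniformly contracted. Hence
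\begin{equation}
\label{split}
\Ll=(\Ll\cap E^u)\oplus E^0\oplus(\Ll\cap E^s).
\end{equation}
Identify $\Ll$ with $\Rr^n$ by projection. The linearized flow on $\Ll$ is then $\dot Y=\Lambda Y$, where $\Lambda(a)$ is the derivative of $-H_p(DS(x),x)$ at $x_a$. Let $\eta(a)$ be a unit vector orthogonal to the last two summands in (\ref{split}). Let $e^u(a)$ be the vector of the first summand with $\eta\cdot e^u=1$. The sign of $\eta$ is chosen continuously along orbits and on small balls. Define the H\"older functions
$$
\lambda=\eta\cdot\Lambda\eta,\qquad\kappa=\eta\cdot H_{pp}\eta,\qquad f=\tfrac12\tr G,
$$
and put $\ell_t(a)=\int_0^t\lambda(\Phi_sa)ds$. Along orbits $\dot\eta+\Lambda^T\eta=\lambda\eta$. Therefore $e^{\ell_t}$ is the expansion factor of $e^u$, and $\ell_t\geq ct-C$ for $t\geq0$. The last hypothesis is:
\begin{itemize}
\item[(H3)] The integrals of $\lambda$ over the closed orbits of $\Aa$ generate a dense subgroup of $\Rr$.
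\end{itemize}
From now on (H1), (H2) and (H3) are assumed. For a function $\psi$ on $\Aa$ we write $\psi(\mu)=\int\psi d\mu$.

\begin{lem}
\label{variation}
Let $(x(t),p(t))$ be an orbit in $\Aa$ and $\tau$ a bounded stopping time. Let $dY=\beta dt+dW$, with $Y_0$ and $\beta$ square integrable. Put $X=x(t)+\sigma Y$, $v=\dot x+\sigma\beta$ and $\gamma=\beta-\Lambda Y$. Then
$$
\frac1{\sigma^2}E\Big[\int_0^\tau L(X,v)dt+S(X_\tau)-S(X_0)\Big]
$$
differs from $E\int_0^\tau(f+\frac12L_{vv}\gamma\cdot\gamma)dt$ by at most
$$
CE\Big[\int_0^\tau R_\sigma(|Y|+|\beta|)dt+R_\sigma(|Y_0|)+R_\sigma(|Y_\tau|)\Big],
$$
where $R_\sigma(r)=r^2\min(1,(\sigma r)^\alpha)$ and the coefficients are evaluated on the orbit. Furthermore $y=\eta\cdot Y$ solves
\begin{equation}
\label{sde}
dy=(\lambda y+\xi)dt+dB,
\end{equation}
with $\xi=\eta\cdot\gamma$ and $dB=\eta\cdot dW$. Finally $L_{vv}\gamma\cdot\gamma\geq\xi^2/\kappa$, with equality if $\gamma=\xi H_{pp}\eta/\kappa$.
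\end{lem}
\Pf
Expand $L$ and $S$ to second order; the remainders are bounded as stated. The terms of order zero cancel because $L+p\cdot\dot x=0$. Since $p=-L_v$ and $\dot p=-L_x$, the terms of order one add up to the martingale $\int p\cdot dW$. By It\^o's formula the terms of order two have mean $E\int_0^\tau(f+Q)dt$, where
$$
Q(Y,\beta)=\tfrac12D^2L\,(Y,\beta)\cdot(Y,\beta)+\tfrac12\dot GY\cdot Y+GY\cdot\beta.
$$
The linearizations of $p=-L_v$ and $\dot p=-L_x$ along the invariant graph of $G$ say that $DQ=0$ when $\beta=\Lambda Y$. Hence $Q=\frac12L_{vv}\gamma\cdot\gamma$. Equation (\ref{sde}) follows from the equation for $\eta$. The last claim is the Cauchy-Schwarz inequality, as $H_{pp}=L_{vv}^{-1}$.
\cqd

\section{Unstable slices}
\label{slices}

In this section we show that every magnified unstable slice of $\Aa$ contains an almost isometric copy of a small piece of any other. This is the only place where (H3) is used.

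Let $K(b)$ be the intersection of $\Aa$ with the closed local strong unstable manifold of $b$, of a small fixed radius. For nearby points of $\Aa$ put
$$
s(z,z')=\eta(z)\cdot(x_{z'}-x_z).
$$
Fix a H\"older function $\psi$ on $\Aa$; constants may depend on it. Let $\chi(r)=\min(1,\max(0,1-r))$ and
$$
\Psi(z,r)=\int_0^\infty\psi(\Phi_tz)\,\chi(\ell_t(z)-r)\,dt.
$$
This is the integral of $\psi$ until the expansion reaches $e^r$. More precisely, for $t\geq0$,
\begin{equation}
\label{cut}
\Psi(z,r)=\int_0^t\psi(\Phi_{t'}z)dt'+O(1+|\ell_t(z)-r|).
\end{equation}

\begin{lem}
\label{dist}
{\rm(a)} If $z,z'\in K(b)$ then
$$
x_{z'}-x_z=s(z,z')e^u(z)+O(|z-z'|^{1+\alpha}).
$$
In particular $s(b,\cdot)$ is bi-Lipschitz on $K(b)$.

{\rm(b)} If, in addition, the two orbits stay within a small distance $\epsilon$ up to time $t$, then
$$
s(\Phi_tz,\Phi_tz')=e^{\ell_t(z)}s(z,z')(1+O(\epsilon^\alpha)).
$$

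{\rm(c)} If $z,z'\in K(b)$ then $|\Psi(z,r)-\Psi(z',r)|\leq C(1+e^r|z-z'|)$.

{\rm(d)} If $z,z'\in\Aa$ lie on one local weak stable manifold, then $s(z,z')=O(|z-z'|^{1+\alpha})$ and $|\Psi(z,r)-\Psi(z',r)|\leq C$.
\end{lem}
\Pf
In (a) the chord $z'-z$ is within $O(|z-z'|^{1+\alpha})$ of both $E^u(z)$ and $\Ll(z)$. Their intersection has constant dimension, so the same estimate holds for the distance to it. The first claim of (d) is proved in the same way.

On $\Aa$ the positions follow the $C^{1,\alpha}$ field $-H_p(DS(x),x)$. So in (b) we have $\dot s=\lambda s+O(|s|^{1+\alpha})$. Since $s$ decays exponentially in backward time, (b) follows by integration.

Along exponentially close orbit segments, the integrals of $\psi$ and of $\lambda$ differ by bounded amounts. With (\ref{cut}) this completes (d). In (c), by (b), the orbits stay close until $\ell_t=-\log|z-z'|-C$. The remaining time is at most $C(1+\log^+(e^r|z-z'|))$.
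\cqd

A \emph{window} is a pair $\omega=(b,N)$ with $b\in\Aa$ and $N\geq0$. For $z\in K(b)$ we set
$$
m_\omega(z)=e^Ns(b,z),\qquad\Psi_\omega(z,\ell)=\Psi(z,N+\ell)-\Psi(z,N).
$$

\begin{lem}
\label{embed}
For each $\delta\in(0,1)$ there are $r>0$ and $C_\delta$ with the following property. Let $\omega=(b,N)$ and $\omega'=(b',N')$ be windows and let $z_0\in K(b)$. Then there are a sign $\iota$, a $(1+\delta)$-Lipschitz function $F:\Rr\to[-1,1]$ and a continuous map $\Gamma:K(b)\to K(b')$ such that:
\begin{itemize}
\item[(i)] $m_{\omega'}\circ\Gamma=F\circ m_\omega$;
\item[(ii)] $|F'(m)-\iota|\leq\delta$ for almost every $m$ with $|m-m_\omega(z_0)|\leq r$;
\item[(iii)] $|\Psi_{\omega'}(\Gamma z,\ell)-\Psi_\omega(z,\ell)|\leq C_\delta$ if $\ell\geq0$ and $|m_\omega(z)-m_\omega(z_0)|\leq r$.
\end{itemize}
\end{lem}
\Pf
Fix a small $\epsilon>0$. In this proof $o(1)$ tends to zero with $\epsilon$, uniformly in all the data.

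We first claim that there is $M>1$ with the following property. For all $a,a'\in\Aa$, some orbit segment starts in $K(a')$ within $C\epsilon$ of $a'$, ends within $C\epsilon$ of $a$, and has $\int\lambda=M+O(\epsilon)$.

By (H3) there are closed orbits $O_1,\dots,O_k$ such that the combinations of their $\lambda$-integrals with nonnegative integer coefficients are $\epsilon$-dense in a half-line. Take $\epsilon'$ with $k(\epsilon')^\alpha\leq\epsilon$. By transitivity we can join $a',O_1,\dots,O_k,a$ by orbit segments of bounded length, with $O(k)$ jumps of size $\epsilon'$. If $M$ is large, the numbers of turns around the $O_j$ can be chosen so that the total integral of $\lambda$ is within $\epsilon$ of $M$. Shadow this pseudo-orbit and slide the initial point to $K(a')$ along its weak stable manifold. The integral changes by $O(k(\epsilon')^\alpha)$, which proves the claim.

Choose $t$ such that
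$$
\ell_t(z_0)=N+M+\log\big(\eta(b)\cdot e^u(z_0)\big).
$$
Apply the claim with $a=\Phi_tz_0$, and with $a'$ a point of the forward orbit of $b'$ at which $\ell=N'$. Flowing back, we obtain $z_0'\in K(b')$ and $t'$ with
$$
|m_{\omega'}(z_0')|\leq C\epsilon,\quad\ell_{t'}(z_0')=N'+M+o(1),\quad|\Phi_{t'}z_0'-\Phi_tz_0|\leq C\epsilon.
$$
Let $r=\epsilon e^{-M}$, $m_*=m_\omega(z_0)$ and $K_0=\{z\in K(b):|m_\omega(z)-m_*|\leq2r\}$. The set $\Phi_tK_0$ has diameter $O(\epsilon)$. Define $\Gamma_0$ on $K_0$ by applying $\Phi_t$, then the weak stable holonomy onto $K(\Phi_{t'}z_0')$, and then $\Phi_{-t'}$.

The holonomy preserves $s$ up to a fixed sign and a factor $1+o(1)$. To see this, flow two points forward until their distance is $\sqrt\epsilon$. Their images under the holonomy remain within $C\epsilon$ of them, and the values of $\ell$ differ by $o(1)$. Now apply lemma \ref{dist}(b) to both pairs.

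By lemma \ref{dist}(a) and (b), for $z,\tilde z\in K_0$,
$$
m_\omega(\tilde z)-m_\omega(z)=e^{-M}s(\Phi_tz,\Phi_t\tilde z)(1+o(1)).
$$
The same holds for $\omega'$, $t'$ and the points $\Gamma_0z,\Gamma_0\tilde z$. So for small $\epsilon$ the map $F_0:m_\omega(z)\mapsto m_{\omega'}(\Gamma_0z)$ is the sum of $m\mapsto\iota m$ and a $\delta$-Lipschitz function. Extend it to $\Rr$ with the same property. The estimate in (iii) holds for $\Gamma_0$ by (\ref{cut}) and lemma \ref{dist}(d).

It remains to retract $K(b)$ onto $K_0$. Let $\pi$ be the identity on $[m_*-r,m_*+r]$. If $m_\omega(K(b))$ has a point in $[m_*+r,m_*+2r]$, continue $\pi$ as the identity up to that point, and as a constant afterwards. Otherwise let $\pi$ decrease with slope $-1$ on this interval and equal $m_*$ afterwards. Do the same on the left. Then $\pi$ is $1$-Lipschitz and maps $m_\omega(K(b))$ into $m_\omega(K_0)$. Take $F=F_0\circ\pi$ and define $\Gamma$ by (i).
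\cqd

\section{A scalar control problem}
\label{scalar}

We now study the cost of steering the solution of (\ref{sde}) towards a point of an unstable slice. We prove that, for long times, this cost does not depend on the window and is almost additive.

Fix $a\in\Aa$ and a large $T$. In this section $\lambda$, $\kappa$ and $\ell_t$ are evaluated along the orbit of $a$. A \emph{plan} for the window $\omega=(b,N)$ is defined on any filtered probability space carrying a Brownian motion $B$. It consists of a solution $y$ of (\ref{sde}) on $[0,T]$ and an $\Ff_T$-measurable \emph{target} $z\in K(b)$. The initial value $y_0$ and the progressively measurable control $\xi$ are square integrable. The cost and the error of the plan are
$$
J=E\Big[\int_0^T\frac{\xi^2}{2\kappa}dt+\Psi_\omega(z,\ell_T)\Big],\qquad
D=E\,|y_T-e^{\ell_T}m_\omega(z)|^2.
$$
Note that $\kappa$ is read along the orbit of $a$, whereas $\psi$ is integrated along the orbit of the target. Fix a reference window $\omega_0=(b_0,0)$ and define
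$$
P_T(a)=P_T(a,\psi)=\inf\{J+D:\text{ plans for }\omega_0\}.
$$
We have $|\Psi_\omega(z,\ell_T)|\leq CT$. Let $k=1+\max|\lambda|$. The \emph{trivial plan} $y_0=0$, $\xi=-ky$, $z=b$ shows that $|P_T|\leq CT$. Plans for $\omega_0$ with $J+D\leq CT$ have $y_0$ and $\xi$ bounded in $L^2$, so $P_T$ is continuous in $a$.

Put $m_t=e^{-\ell_t}y_t$, so that $dm=e^{-\ell_t}(\xi dt+dB)$. The inequalities of Cauchy-Schwarz and Doob give
\begin{equation}
\label{move}
E\sup_{t\leq t'\leq T}e^{2\ell_t}|m_{t'}-m_t|^2\leq C+CE\int_t^Te^{-c(t'-t)}\xi_{t'}^2dt'.
\end{equation}

\begin{pro}
\label{compare}
The following holds uniformly in $a$ and in the window. Every plan satisfies
\begin{equation}
\label{low}
J+D/T\geq P_T(a)-o(T).
\end{equation}
There is a plan with $J\leq P_T(a)+o(T)$ and
\begin{equation}
\label{good}
\begin{gathered}
y_0=0,\qquad|m_\omega(z)|\leq1,\qquad D\leq C,\\
E\int_0^T\xi^2dt\leq CT,\qquad E\int_{T-\sqrt T}^T\xi^2dt\leq C\sqrt T.
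\end{gathered}
\end{equation}
\end{pro}
\Pf
Fix $\delta\in(0,1)$, two windows $\omega,\omega'$, and a plan for $\omega$. It suffices to construct a plan for $\omega'$ that satisfies (\ref{good}) and costs at most $J+D/T+C\delta T+o(T)$, with $C$ independent of $\delta$. The trivial plan does this unless $J+D/T\leq CT$. So we may assume
$$
E\int_0^T\xi^2dt\leq CT,\qquad D\leq CT^2.
$$

First we move the plan to $\omega'$. Let $t_0=\sqrt T$ and let $r$ be given by lemma \ref{embed}. By (\ref{move}),
$$
E\sup_{t\geq t_0}|m_t-m_\omega(z)|^2\leq CT^2e^{-ct_0}.
$$
Hence there is an $\Ff_{t_0}$-measurable $z_0\in K(b)$, taking finitely many values, with the following property. With probability $1-o(1)$, the number $m_\omega(z)$ and all the $m_t$, $t\geq t_0$, are within $r/2$ of $m_\omega(z_0)$. Let $\iota,F,\Gamma$ be given by lemma \ref{embed} for this $z_0$.

Let $F(t,\cdot)$ be the convolution of $F$ with the centered Gaussian of variance $\int_t^Te^{-2\ell}$. For $t\geq t_0$ put
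$$
\hat m_t=F(t,m_t),\qquad q_t=\iota\,\partial_mF(t,m_t).
$$
For $t<t_0$ put $\hat m_t=\hat m_{t_0}$ and $q_t=0$. We change the filtration so that $\Ff_{t_0}$ is known at time zero. Let $\tilde B$ be an independent Brownian motion on $[0,t_0]$, continued by the increments $\iota\,dB$. Since $F(t,m)$ solves a backward heat equation,
$$
d\hat m=qe^{-\ell_t}(\iota\xi dt+d\tilde B),\qquad\hat m_T=F(m_T).
$$
Define $\zeta$ by
$$
d\zeta=(\lambda-k)\zeta dt+(1-q)d\tilde B,\qquad\zeta_0=-\hat m_0.
$$
Then $\tilde y=e^{\ell_t}\hat m+\zeta$ starts at zero and solves (\ref{sde}) with noise $\tilde B$ and control $\tilde\xi=q\iota\xi-k\zeta$. As target we take $\tilde z=\Gamma z$.

We always have $|q|\leq1+\delta$. By (ii), $|1-q_t|\leq\delta+o(1)$ for $t\geq t_0$, with probability $1-o(1)$. Thus $E\int_0^T\zeta^2dt\leq C\delta^2T+o(T)$, and
$$
E\int_0^T\frac{\tilde\xi^2}{2\kappa}dt\leq E\int_0^T\frac{\xi^2}{2\kappa}dt+C\delta T+o(T).
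$$
By (iii), $E|\Psi_{\omega'}(\tilde z,\ell_T)-\Psi_\omega(z,\ell_T)|=o(T)$. By (i), the new error is at most $CT^2$.

Next we reduce the error. Integrating (\ref{move}) for the new plan, we find $t_1\in[T-2\sqrt T,T-\sqrt T]$ with
$$
E\,|\tilde y_{t_1}-e^{\ell_{t_1}}m_{\omega'}(\tilde z)|^2\leq C\sqrt T.
$$
Using an independent random variable, choose at time $t_1$ a point $z_1$ such that $(\tilde y_{t_1},z_1)$ has the same law as $(\tilde y_{t_1},\tilde z)$. From time $t_1$ on, use the control $-k(y-e^{\ell_t}m_{\omega'}(z_1))$, and take $z_1$ as the target. The difference $y-e^{\ell_t}m_{\omega'}(z_1)$ solves a linear equation with rate $\lambda-k\leq-1$. So this last stage costs at most $C\sqrt T$ and leaves an error at most $C$. The mean of $\Psi_{\omega'}$ is unchanged, and (\ref{good}) holds.
\cqd

\begin{pro}
\label{additive}
There is $\epsilon(T)\to0$ such that, for all $a$ and all $T'\geq4T$,
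\begin{equation}
\label{add}
\Big|P_{T'}(a)-\frac1T\int_0^{T'}P_T(\Phi_ta)dt\Big|\leq\epsilon(T)T'+CT.
\end{equation}
\end{pro}
\Pf
Consider a partition $0=t_0<\dots<t_d=T'$ with steps in $[T,3T]$, and let
$$
\Sigma=\sum_jP_{t_{j+1}-t_j}(\Phi_{t_j}a).
$$
We prove that $|P_{T'}(a)-\Sigma|\leq\epsilon(T)T'$. Then (\ref{add}) follows by taking the interior points $t_j=t+jT$ and averaging over $t\in[0,T]$. Let $\omega=(b,N)$ with $N$ large, and put $N_j=N+\ell_{t_j}$.

Take a plan on $[0,T']$ for $\omega$ that satisfies (\ref{good}) and has $J\leq P_{T'}(a)+o(T')$. Let $r_j=|y_{t_j}-e^{\ell_{t_j}}m_\omega(z)|$. By (\ref{move}), $\sum Er_j^2\leq CT'$, and so $\sum Er_j\leq CT'/\sqrt T$. Let $z_j\in K(b)$ be an $\Ff_{t_j}$-measurable minimizer of $|y_{t_j}-e^{\ell_{t_j}}m_\omega(\cdot)|$. Then $e^{N_j}|z-z_j|\leq Cr_j$.

The restriction of the plan to $[t_j,t_{j+1}]$, with target $z_{j+1}$, is a plan for the window $(b,N_j)$. Its error is at most $Er_{j+1}^2$. By lemma \ref{dist}(c), replacing $z$ by $z_{j+1}$ changes $\Psi(\cdot,N_{j+1})-\Psi(\cdot,N_j)$ by at most $C(1+r_{j+1})$. Adding the inequalities (\ref{low}) gives $J\geq\Sigma-\epsilon(T)T'$.

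For the converse we concatenate plans. Let $z_0=b$. Given $z_j$, use on $[t_j,t_{j+1}]$ the nearly optimal plan of proposition \ref{compare} for the window $(z_j,N_j)$. It controls the variable $y-e^{\ell_t}m_\omega(z_j)$, which also solves (\ref{sde}). Call its target $z_{j+1}$; we may assume that it takes finitely many values.

Since $|z_{j+1}-z_j|\leq Ce^{-N_j}$, all the targets lie in $K(b)$, within $Ce^{-N}$ of $b$. Consequently
$$
s(b,z_{j+1})-s(b,z_j)=s(z_j,z_{j+1})(1+O(e^{-\alpha N})).
$$
So for large $N$ the controlled variable starts each step with second moment at most $C$. We cancel this initial value by an additional control during one unit of time. By (\ref{good}) and the Cauchy-Schwarz inequality, this increases the cost of the step by at most $C\sqrt T$. Also $e^{N_j}|z_d-z_j|\leq C$, so replacing all the targets by $z_d$ costs at most $C$ per step. We obtain a plan with $D\leq C$ and $J\leq\Sigma+\epsilon(T)T'$, and (\ref{low}) completes the proof.
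\cqd

\section{The second cell problem}
\label{second}

The scalar problem defines a nonlinear operator acting on functions on $\Mm$. In this section we solve, approximately, its additive eigenvalue problem.

Integrating (\ref{add}) against $\mu\in\Mm$ shows that the limit
$$
\Pp\psi(\mu)=\lim_{T\to\infty}\frac1T\int P_T(a,\psi)d\mu(a)
$$
exists uniformly in $\mu$. The functional in (\ref{expansion}) is
\begin{equation}
\label{defI}
I(\mu)=\sup_{\psi\ \text{H\"older}}\big(\Pp\psi(\mu)-\psi(\mu)\big).
\end{equation}
It is convex and lower semicontinuous, being a supremum of continuous affine functions. Taking $\psi=0$ shows that $I\geq0$.

Let $\mathcal X$ be the uniform closure of the functions $\mu\mapsto\psi(\mu)$ on $\Mm$, with $\psi$ H\"older. We use the equivalent norm $\max_\Mm|\psi|/\lambda$. Note that $\Pp\psi\in\mathcal X$. For a lower semicontinuous function $\psi$ on $\Mm$ write
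$$
[\psi]=\min_{\nu\in\Mm}\frac{\psi(\nu)}{\lambda(\nu)}.
$$
We also need the positive H\"older function
$$
g(a)=\Big(\int_0^\infty\kappa(\Phi_ta)e^{-2\ell_t(a)}dt\Big)^{-1}.
$$
It solves the Riccati equation $\dot g=\kappa g^2-2\lambda g$ along orbits. Hence every solution of (\ref{sde}) satisfies
\begin{equation}
\label{ric}
\frac{\xi^2}{2\kappa}dt+d\Big(\frac{gy^2}2\Big)=\frac g2dt+\frac{(\xi+\kappa gy)^2}{2\kappa}dt+gy\,dB.
\end{equation}

\begin{pro}
\label{operator}
The operator $\Pp$ extends to a nonexpansive map of $\mathcal X$, and
\begin{equation}
\label{Pbound}
[\psi]\lambda\leq\Pp\psi\leq[\psi]\lambda+\tfrac12g\qquad\text{on }\Mm.
\end{equation}
\end{pro}
\Pf
Recall that for a continuous function $\varphi$ on $\Aa$,
\begin{equation}
\label{erg}
\lim_{T\to\infty}\max_a\frac1T\int_0^T\varphi(\Phi_ta)dt=\max_\Mm\varphi.
\end{equation}
Suppose that $\psi\leq\psi'+r\lambda$ on $\Mm$, with $r\in\Rr$. By (\ref{erg}), the cost of any plan for $\psi$ exceeds its cost for $\psi'$ by at most $r\ell_T+o(T)$. So $\Pp\psi\leq\Pp\psi'+r\lambda$. This proves the first claim. Since $\Pp0\geq0$, it also proves the lower bound.

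The minimum $[\psi]$ is attained at an ergodic measure. Let $b$ be a generic point for it. In the window $(b,0)$ take $z=b$, $y_0=0$ and $\xi=-\kappa gy$. By (\ref{ric}), $D\leq CT$ and $J\leq\frac12\int_0^Tg\,dt+[\psi]\ell_T+o(T)$. Now apply (\ref{low}).
\cqd

\begin{teo}
\label{cell2}
There is a number $\bar e$ such that, for every $\delta>0$, some H\"older function $\psi$ satisfies
$$
|f+\Pp\psi-\psi-\bar e|\leq\delta\qquad\text{on }\Mm.
$$
\end{teo}
\Pf
We introduce a discount, as is usual for (\ref{cell}). For $\theta\in(0,1)$ and $r\in\Rr$, the equation
$$
\psi=f-r+\Pp(\theta\psi)
$$
has a unique solution in $\mathcal X$, which is continuous in $r$. By (\ref{Pbound}),
$$
f-r\leq\psi-\theta[\psi]\lambda\leq f-r+\tfrac12g.
$$
If $r<\min f$ this gives $[\psi]>\theta[\psi]$, and so $[\psi]>0$. If $r>\max(f+g/2)$ it gives $[\psi]<0$. Hence $[\psi]=0$ for some $r=r_\theta$ between these bounds. For this value $|\psi|\leq C$, independently of $\theta$, and
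$$
f+\Pp(\theta\psi)-\theta\psi=r_\theta+(1-\theta)\psi.
$$
Let $\bar e$ be a limit point of $r_\theta$ as $\theta\to1$, and approximate $\theta\psi$ by a H\"older function.
\cqd

\section{Asymptotics}
\label{asymptotics}

In this section we compare $e_\sigma$ with $f+\Pp\psi-\psi$. Put $N=\log(1/\sigma)$. The function $\sigma^2\Psi(\cdot,N)$ will serve as a corrector.

Let $\omega=(a,N)$ and $z\in K(a)$, and suppose that the orbits of $z$ and $a$ stay close up to time $T$. By (\ref{cut}) and lemma \ref{dist}(c),
\begin{multline}
\label{shift}
\Psi(\Phi_Tz,N)-\Psi(a,N)\\
=\Psi_\omega(z,\ell_T(a))-\int_0^T\psi(\Phi_ta)dt+O(1+|m_\omega(z)|).
\end{multline}
Below, $o_\sigma(1)$ denotes a quantity that tends to zero with $\sigma$ when $T$ is fixed.

\begin{pro}
\label{upper}
For every H\"older $\psi$,
$$
\limsup_{\sigma\to0}e_\sigma\leq\max_\Mm\,(f+\Pp\psi-\psi).
$$
\end{pro}
\Pf
Add a constant to $u_\sigma$ so that
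$$
\max_{a\in\Aa}\big(u_\sigma(x_a)-S(x_a)-\sigma^2\Psi(a,N)\big)=0,
$$
and let $a=a_\sigma$ be a maximum point. We claim that for all $x$ and all $a'\in\Aa$,
\begin{equation}
\label{near}
u_\sigma(x)\leq S(x)+\sigma^2\Psi(a',N)+C(\sigma^2+|x-x_{a'}|^2).
\end{equation}
To see this, apply lemma \ref{variation} on $[0,1]$ along the orbit of $a'$, with $Y_0=(x-x_{a'})/\sigma$ and $\beta=-Y_0$. Then $X_1=x_{\Phi_1a'}+\sigma W_1$. Since $e_\sigma\geq-C$ by (\ref{sub2}), inequality (\ref{verif}) gives
$$
(u_\sigma-S)(x)\leq E(u_\sigma-S)(X_1)+C\sigma^2(1+|Y_0|^2).
$$
By semiconcavity, the expectation is at most $\sigma^2\Psi(\Phi_1a',N)+C\sigma^2$. This proves (\ref{near}).

Fix $T$ and a sequence $\sigma\to0$ along which $e_\sigma$ tends to its upper limit. For the point $a$ and the window $\omega=(a,N)$, choose a plan that satisfies (\ref{good}) and has $J\leq P_T(a)+o(T)$.

We can arrange that $\xi$ and $B$ do not depend on $\sigma$. Indeed, pass to a subsequence along which the points $a_\sigma$ converge and the compact sets
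$$
\{(m_\omega(z),\Psi_\omega(z,\ell_T(a))):|m_\omega(z)|\leq1\}\subset\Rr^2
$$
converge in the Hausdorff distance. The control chosen for one sufficiently late term then serves for all later terms. We only replace the target by one with nearly the same values of $m_\omega$ and $\Psi_\omega$. This changes $J$, $D$ and $P_T(a)$ by at most one.

Let $dW=\eta\,dB+(\mathrm{Id}-\eta\otimes\eta)dW'$, where $W'$ is an independent Brownian motion in $\Rr^n$. Define $X$ as in lemma \ref{variation}, with $Y_0=0$ and $\gamma=\xi H_{pp}\eta/\kappa$. Since $\xi$ is fixed, $\sup|Y|^2$ and $|\beta|^2$ are uniformly integrable. So the remainder in that lemma is $o_\sigma(1)$.

Decompose $Y_T=y_Te^u+r\dot x(T)+Y^s$ according to (\ref{split}). By (\ref{good}),
$$
E|Y^s|^2\leq C+CE\int_0^Te^{-c(T-t)}\xi^2dt\leq C\sqrt T.
$$
Put $a'=\Phi_{T+\sigma r}z$. By lemma \ref{dist}(a) and (b) we have, in $L^2$,
$$
\frac{X_T-x_{a'}}\sigma=(y_T-e^{\ell_T}m_\omega(z))e^u+Y^s+o_\sigma(1).
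$$
Moreover $\Psi(a',N)=\Psi(\Phi_Tz,N)+O(1+\sigma|r|)$. We now use (\ref{verif}) at $x_a$, then (\ref{near}) at $X_T$, and finally lemma \ref{variation} and (\ref{shift}). The result is
\begin{align*}
e_\sigma T&\leq\int_0^T(f-\psi)(\Phi_ta)dt+J+C\sqrt T+o_\sigma(1)\\
&\leq\max_{b\in\Aa}\Big(\int_0^T(f-\psi)(\Phi_tb)dt+P_T(b)\Big)+o(T)+o_\sigma(1).
\end{align*}
Divide by $T$, let $\sigma\to0$, and then let $T\to\infty$, using (\ref{add}) and (\ref{erg}).
\cqd

In particular $e_\sigma$ is bounded. For the opposite inequality we need to know that $\mu_\sigma$ lives at distance $O(\sigma)$ from the Aubry set.

\begin{lem}
\label{conc}
Let $\rho$ be the distance to $\Aa$ in phase space. Then
$$
E\rho(Z_0)^2\leq C\sigma^2,\qquad E\sup_{0\leq t\leq T}|Z_t-\Phi_tZ_0|^2\leq C_T\sigma^2.
$$
\end{lem}
\Pf
Differentiating (\ref{cell}) shows that $p_t=Du_\sigma(X_t)$ satisfies
$$
dp=H_xdt+\sigma D^2u_\sigma dW.
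$$
The second estimate follows from (\ref{hess}) and Gronwall's inequality.

We claim that there are $t,\delta>0$ such that, whenever $\rho(Z)\leq\delta$,
\begin{equation}
\label{hyp}
\rho(Z)\leq\tfrac14\big(\rho(\Phi_tZ)+\rho(\Phi_{-t}Z)\big)+C|H(Z)|.
\end{equation}
Since $DH\neq0$ on $\Aa$, it is enough to consider the case $H(Z)=0$. Choose $a^\pm\in\Aa$ so that $\Phi_{\pm t}a^\pm$ is nearest to $\Phi_{\pm t}Z$. By linearization, the distance from $Z$ to the local weak stable manifold of $a^+$ is at most $(Ce^{-ct}+C_t\delta)\rho(\Phi_tZ)$. The analogous bound holds for the local weak unstable manifold of $a^-$. These two manifolds are uniformly transversal in the energy level, and their intersection lies in $\Aa$ by local maximality. Taking $t$ large and then $\delta$ small gives (\ref{hyp}).

By (\ref{sub2}), the event $\rho(Z_0)>\delta$ has probability $O(\sigma^2)$, and $\rho(Z_0)$ is bounded. By (\ref{cell}) and (\ref{hess}), $H(Z_0)=O(\sigma^2)$ in $L^2$. We also have $\Phi_{\pm t}Z_0=Z_{\pm t}+O(\sigma)$ in $L^2$. So (\ref{hyp}) and stationarity give $\|\rho(Z_0)\|_2\leq\frac12\|\rho(Z_0)\|_2+C\sigma$.
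\cqd

\begin{pro}
\label{lower}
Suppose that $\mu_\sigma\rightharpoonup\mu$ along a sequence $\sigma\to0$. Then, along this sequence, $\liminf e_\sigma\geq f(\mu)+I(\mu)$.
\end{pro}
\Pf
Fix $\psi$ and $T$. Let $a$ and $a'$ be the images of $Z_0$ and $Z_T$ under a Borel nearest point map to $\Aa$. They have the same law, which converges to $\mu$. Put
$$
U_t=\frac{Z_t-\Phi_ta}\sigma,\qquad U^*=\sup_{t\leq T}|U_t|.
$$
By lemma \ref{conc}, $\int_0^\infty R\operatorname{Prob}(U^*\geq R)dR\leq C_T$. Hence there is $R\in[\sigma^{-1/4},\sigma^{-1/2}]$ such that the event $\mathcal B=\{U^*\geq R\}$ satisfies
\begin{equation}
\label{bad}
R^2\operatorname{Prob}(\mathcal B)=o_\sigma(1).
\end{equation}
Let $\tau$ be the minimum of $T$ and the first time at which $|U|\geq R$.

By stationarity,
$$
\sigma^2e_\sigma T=E\Big[\int_0^TL\,dt+w(X_T)-w(X_0)\Big].
$$
On $[\tau,T]$ we use (\ref{sub1}). On $[0,\tau]$ we replace $w$ by $S$. We have $|w-S|(X_t)\leq C\rho(Z_t)^2$, so lemma \ref{conc} and (\ref{bad}) bound the resulting error by $\sigma^2(C+o_\sigma(1))$. When $\tau>0$ we apply lemma \ref{variation}, conditionally on $X_0$, along the orbit of $a$. Its remainder is $o_\sigma(1)$, because $|Y|+|\beta|\leq C|U|$ and $\sigma R\to0$. Set $\xi=\eta\cdot\gamma$ before $\tau$ and $\xi=0$ afterwards. We obtain
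\begin{equation}
\label{step}
e_\sigma T\geq E\int_0^T\Big(f(\Phi_ta)+\frac{\xi^2}{2\kappa}\Big)dt-C-o_\sigma(1).
\end{equation}
In particular $E\int_0^T\xi^2dt\leq CT$.

Conditionally on $X_0$, we now define a plan for the point $a$ and the window $\omega=(a,N)$. Let $y$ solve (\ref{sde}) with this control. Take $y_0=\eta\cdot Y_0$ if $\tau>0$, and $y_0=0$ otherwise. On $\mathcal B$ take $z=a$. Since $|y_\tau|\leq R$, this event contributes $o_\sigma(1)$ to the error.

Outside $\mathcal B$, define $z$ so that $\Phi_Tz$ is the point of $K(\Phi_Ta)$ on the local weak stable manifold of $a'$. There $y_T=\eta\cdot Y_T$, and lemma \ref{dist}(b) and (d) give
$$
|y_T-e^{\ell_T}m_\omega(z)|\leq\rho(Z_T)/\sigma+C(\sigma R)^\alpha|U_T|.
$$
So the mean error is at most $C+o_\sigma(1)$. Together with (\ref{move}) this also gives $E|m_\omega(z)|\leq C\sqrt T$.

Outside $\mathcal B$ we can apply (\ref{shift}), with $\Phi_Tz$ replaced by $a'$ in view of lemma \ref{dist}(d). On $\mathcal B$ all the terms of this identity are $O(N+T)$, and $N\operatorname{Prob}(\mathcal B)\to0$. Since $E\Psi(a',N)=E\Psi(a,N)$, it follows that
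$$
E\Psi_\omega(z,\ell_T(a))\leq E\int_0^T\psi(\Phi_ta)dt+C\sqrt T+o_\sigma(1).
$$
We combine this with (\ref{step}) and (\ref{low}):
$$
e_\sigma T\geq E\Big[\int_0^T(f-\psi)(\Phi_ta)dt+P_T(a)\Big]-o(T)-o_\sigma(1).
$$
The expression in brackets is continuous in $a$. Letting $\sigma\to0$ and then $T\to\infty$ gives $\liminf e_\sigma\geq(f+\Pp\psi-\psi)(\mu)$. Take the supremum over $\psi$.
\cqd

\section{Selection as $\sigma\to0$}
\label{convergence}

The second cell problem shows that the two bounds of the previous section coincide. This gives the main result.

\begin{teo}
\label{main}
Let $L$ be a smooth Tonelli Lagrangian that satisfies {\rm(H1)}, {\rm(H2)} and {\rm(H3)}, and let $I$ be given by {\rm(\ref{defI})}. Then
$$
\lim_{\sigma\to0}\frac{\Hh_0-\Hh_\sigma}{\sigma^2}=\min_\Mm\,(f+I)=\inf_\psi\max_\Mm\,(f+\Pp\psi-\psi).
$$
This number is the constant $\bar e$ of theorem \ref{cell2}. Every weak limit of the stochastic Mather measures $\mu_\sigma$, as $\sigma\to0$, minimizes $f+I$ on $\Mm$.
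\end{teo}
\Pf
By proposition \ref{upper} and theorem \ref{cell2},
$$
\limsup e_\sigma\leq\inf_\psi\max_\Mm\,(f+\Pp\psi-\psi)\leq\bar e\leq\min_\Mm\,(f+I).
$$
Every sequence $\sigma\to0$ has a subsequence along which $\mu_\sigma$ converges to some $\mu\in\Mm$. Along it, proposition \ref{lower} gives $\liminf e_\sigma\geq(f+I)(\mu)$. So all these inequalities are equalities.
\cqd

For $\phi\in C^\infty(\Tt^n)$ let $L_\phi=L+D\phi\cdot v$. These Lagrangians have the same Euler-Lagrange flow and the same Mather measures. They satisfy the hypotheses with $S-\phi$ in place of $S$. The functions $\lambda$, $\kappa$ and $I$ are unchanged, while $f$ becomes $f-\frac12\Delta\phi$.

\begin{cor}
Assume {\rm(H1)--(H3)}. For $\phi$ in a residual subset of $C^\infty(\Tt^n)$, the stochastic Mather measures of $L_\phi$ converge as $\sigma\to0$.
\end{cor}
\Pf
The function
\begin{equation}
\label{ephi}
\bar e(\phi)=\min_\Mm\,(f+I-\tfrac12\Delta\phi)
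\end{equation}
is concave, and the set of minimizers is upper semicontinuous in $\phi$. Let $\phi_j$ be a dense sequence in $C^\infty(\Tt^n)$. The set of $\phi$ for which $\int\Delta\phi_jd\mu$ is constant on the minimizers is a $G_\delta$. It is dense, because $t\mapsto\bar e(\phi+t\phi_j)$ is differentiable almost everywhere. Since $\Aa$ is a graph, these integrals determine $\mu$. So the minimizer is unique for $\phi$ in a residual set.
\cqd

\section{Entropy formulas}
\label{entropy}

In this section we estimate $I$ in terms of the entropy. In particular we compute it when $\kappa$ is constant, and on measures of zero entropy. Let $\kappa_-$ and $\kappa_+$ be the minimum and the maximum of $\kappa$ on $\Aa$.

We need two facts. Let $K_\ell\subset K(b_0)$ be a maximal set on which the values of $s(b_0,\cdot)$ are $e^{-\ell}$-separated. Then, for $\theta>0$,
\begin{equation}
\label{pressure}
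\lim_{\ell\to\infty}\frac1{\theta\ell}\log\sum_{z\in K_\ell}e^{-\theta\Psi_{\omega_0}(z,\ell)}=-[\psi-h/\theta].
\end{equation}
Indeed, $\lambda$ is cohomologous to a positive H\"older function, which we can use to change time. By lemma \ref{dist}(b), $K_\ell$ is a separated and spanning set of the slice for the new flow up to time $\ell$. The pressure of a basic set can be computed on one unstable slice. So (\ref{pressure}) is the variational principle combined with Abramov's formula. Since $\#K_\ell\leq Ce^\ell$, it implies $h\leq\lambda$.

The second fact is that, for $A:\Mm\to\Rr$ affine and lower semicontinuous,
\begin{equation}
\label{dual}
\sup_\psi\big([\psi+A]\lambda(\mu)-\psi(\mu)\big)=A(\mu).
\end{equation}
The inequality $\leq$ is clear. For the other one, the Hahn-Banach theorem gives $\psi$ with $-\psi\leq A$ on $\Mm$ and $-\psi(\mu)$ arbitrarily close to $A(\mu)$.

\begin{teo}
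\label{bounds}
Assume {\rm(H1)--(H3)}. Then, on $\Mm$,
$$
\frac{\lambda-h}{\kappa_+}\leq I\leq\frac{\lambda-h}{\kappa_-},\qquad
\frac g2-C\sqrt h\leq I\leq\frac g2.
$$
\end{teo}
\Pf
Write $\ell=\ell_T(a)$ and
$$
\Theta(y)=\min_{z\in K(b_0)}\big(|y-e^\ell s(b_0,z)|^2+\Psi_{\omega_0}(z,\ell)\big).
$$
Replace $\kappa$ by a constant $\theta$ in the definition of $P_T$. By the logarithmic transform \cite[chapter VI]{FS}, the optimal value for a given $y_0$ is then
$$
-\theta^{-1}\log Ee^{-\theta\Theta(y_T)},
$$
where $y$ solves (\ref{sde}) with $\xi=0$. The density of $y_T$ is at most $Ce^{-\ell}$. If $y_0=0$ it is at least $ce^{-\ell}$ within distance one of $e^\ell s(b_0,K(b_0))$. By lemma \ref{dist}(c), $\int e^{-\theta\Theta}dy$ is comparable to the sum in (\ref{pressure}). So the modified value of $P_T$ is $[\psi+(\lambda-h)/\theta]\,\ell+o(T)$. The cost is monotone in $\kappa$, and therefore
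\begin{equation}
\label{Pent}
\Big[\psi+\frac{\lambda-h}{\kappa_+}\Big]\lambda\leq\Pp\psi\leq\Big[\psi+\frac{\lambda-h}{\kappa_-}\Big]\lambda.
\end{equation}
The first pair of inequalities follows from (\ref{dual}). The bound $I\leq g/2$ follows from (\ref{Pbound}).

For the remaining bound, take a plan for $\omega_0$ with $D\leq C$ and $J\leq P_T(a)+o(T)$. By lemma \ref{dist}(c) we may assume that its target $z$ lies in $K_\ell$. The proof of proposition \ref{operator} shows that $E\int_0^T\xi^2dt\leq C_0T+o(T)$, where $C_0$ denotes constants independent of $\psi$.

For each $b\in K_\ell$ the process $y^b=y-e^{\ell_t}s(b_0,b)$ solves (\ref{sde}). Put
$$
M^b=\int_0^Tgy^bdB,\qquad V^b=\int_0^T(gy^b)^2dt.
$$
Identity (\ref{ric}) holds for all these processes simultaneously, so we may evaluate it at $b=z$. This gives
$$
J\geq\frac12\int_0^Tg\,dt+E\big(M^z+\Psi_{\omega_0}(z,\ell)\big)-C.
$$
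By (\ref{move}), $EV^z\leq C_0T+o(T)$. For each fixed $b$ and $\theta>0$ we have $E\exp(-\theta M^b-\theta^2V^b/2)\leq1$. Hence, by Jensen's inequality,
$$
-\theta E\big(M^z+\Psi_{\omega_0}(z,\ell)\big)-\frac{\theta^2}2EV^z\leq\log\sum_{b\in K_\ell}e^{-\theta\Psi_{\omega_0}(b,\ell)}.
$$
With (\ref{pressure}) we conclude that $\Pp\psi\geq g/2-C_0\theta+[\psi-h/\theta]\lambda$. By (\ref{dual}), $I\geq g/2-C_0\theta-h/\theta$. Now optimize in $\theta$.
\cqd

If $\kappa$ is constant on $\Aa$, then $\mu_\sigma$ converges to the equilibrium state of $-\lambda-\kappa f$. For $L=\frac12|v|^2+P\cdot v-V(x)$ we have $\kappa=1$ and $\Lambda=-G$. Let $\Sigma^+$ be the sum of the positive Lyapunov exponents. The exponents on $\Ll$ are $\lambda$, zero, and the negatives of the other positive exponents, so $f=\frac12\Sigma^+-\lambda$ on $\Mm$. Thus $f+I=\frac12\Sigma^+-h$, and we recover the functional of \cite{An}.

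\section{Non-affine selection and examples}
\label{examples}

Finally we show that, when $\kappa$ varies, $I$ cannot in general be replaced by a formula of thermodynamic type. We use the same letter for a closed orbit and for its invariant probability measure.

\begin{teo}
\label{nonaffine}
Assume {\rm(H1)--(H3)}. Suppose that a closed orbit $O\subset\Aa$ and a measure $\nu\in\Mm$ satisfy
\begin{equation}
\label{crit}
\frac{g(O)}{2\lambda(O)}>\frac{g(\nu)}{2\lambda(\nu)}+\frac1{\kappa_-}\Big(1-\frac{h(\nu)}{\lambda(\nu)}\Big).
\end{equation}
Then $I$ is not affine. Moreover, there is no affine lower semicontinuous $A:\Mm\to\Rr$ such that, for every $\phi\in C^\infty(\Tt^n)$, some limit of the stochastic Mather measures of $L_\phi$ minimizes $A-\frac12\Delta\phi$.

If $h(\nu)=\lambda(\nu)$ for some $\nu\in\Mm$, then {\rm(\ref{crit})} holds for some $O$, unless $g(O)/\lambda(O)$ is the same for all closed orbits.
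\end{teo}
\Pf
Let $\mu=tO+(1-t)\nu$, where $t\lambda(O)=(1-t)\lambda(\nu)$. Call this common value $r$. We use the prices along $O$ to steer towards $\nu$, and the prices along $\nu$ to steer towards $O$. That is, by (\ref{Pent}) and (\ref{Pbound}),
\begin{align*}
t\,\Pp\psi(O)&\leq r\frac{\psi(\nu)}{\lambda(\nu)}+\frac r{\kappa_-}\Big(1-\frac{h(\nu)}{\lambda(\nu)}\Big),\\
(1-t)\Pp\psi(\nu)&\leq r\frac{\psi(O)}{\lambda(O)}+r\frac{g(\nu)}{2\lambda(\nu)}.
\end{align*}
The terms on the right that contain $\psi$ add up to $\psi(\mu)$. Hence $I(\mu)$ is at most $r$ times the right-hand side of (\ref{crit}). By theorem \ref{bounds}, $I(O)=g(O)/2$. Since $I(\nu)\geq0$,
$$
I(\mu)<r\frac{g(O)}{2\lambda(O)}\leq tI(O)+(1-t)I(\nu).
$$

Suppose that $A$ exists. By theorem \ref{main}, the concave functions (\ref{ephi}) and $\phi\mapsto\min_\Mm(A-\frac12\Delta\phi)$ have a common supergradient at every $\phi$. On each line they have the same derivative almost everywhere, so they differ by a constant. The functions $\Delta\phi+\text{const}$ are dense in $C(\Aa)$. By convex duality $A$ and $f+I$ differ by a constant. This is impossible, because $I$ is not affine.

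For the last statement let $h(\nu)=\lambda(\nu)$ and $r'=g(\nu)/\lambda(\nu)$. Suppose that (\ref{crit}) fails for every $O$. Closed orbit measures are dense, so $\nu$ maximizes $g-r'\lambda$ on $\Mm$. It also maximizes $h-\lambda$. Hence it is the equilibrium state of both $-\lambda$ and $-\lambda+(g-r'\lambda)$. It follows that $g-r'\lambda$ is cohomologous to a constant. Integration against $\nu$ shows that this constant is zero.
\cqd

We end with examples. Let $v_0$ be a smooth vector field on $\Tt^n$ with a basic set $K$ that is not a closed orbit. Assume that its unstable bundle is one-dimensional, and that the logarithms of the moduli of its unstable multipliers generate a dense subgroup of $\Rr$. An attractor of this kind exists on $\Tt^3$. To obtain one, place the suspension of a Plykin attractor in a solid torus and perturb it so that two of these logarithms have an irrational ratio.

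Let $V\geq0$ be smooth and vanish exactly on $K$, with $D^2V=0$ there. For a smooth Riemannian metric $Q(x)$ consider the following variant of Ma\~n\'e's Lagrangian:
\begin{equation}
\label{ex}
L(x,v)=\tfrac12Q(x)(v-v_0(x))\cdot(v-v_0(x))+V(x).
\end{equation}

\begin{pro}
The Lagrangian {\rm(\ref{ex})} satisfies {\rm(H1)--(H3)} for every $Q$. Condition {\rm(\ref{crit})} holds for a nonempty open set of metrics $Q$. If $K$ is an attractor, it holds for an open and dense set.
\end{pro}
\Pf
The zero function is a critical subsolution, strict outside $K$. The invariant measures of $v_0$ on $K$ have zero action, and their supports are dense in $K$. So $\Aa=K\times\{0\}$.

Take $S=0$. The bundle $\Ll=\{\delta p=0\}$ is invariant, because $D^2V=0$ on $K$, and it carries the linearized flow of $v_0$. The quotient of the tangent space of the energy level by $\Ll$ carries the dual flow on $\{\delta p\cdot v_0=0\}$, which is hyperbolic. Hence $\Aa$ is hyperbolic and $\Ll\cap E^u$ is a line. The set $\Aa$ inherits local product structure from $K$, so it is locally maximal. Thus the hypotheses hold. The functions $\lambda$ and $\eta$ do not depend on $Q$, and $\kappa=\eta\cdot Q^{-1}\eta$.

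Condition (\ref{crit}) is open in $Q$. Choose $\nu$ of positive entropy and a closed orbit $O$ disjoint from its support. Let $Q^{-1}=\kappa(x)\,\mathrm{Id}$, where $\kappa\geq1$, $\kappa=1$ on $O$, and $\kappa$ equals a constant $\kappa_1$ on the support of $\nu$. The Riccati equation shows that $\kappa g-2\lambda$ is a coboundary. So (\ref{crit}) reduces to $\kappa_1>\lambda(\nu)/h(\nu)$, which holds for large $\kappa_1$.

If $K$ is an attractor, its Sinai-Ruelle-Bowen measure satisfies $h=\lambda$ \cite{BR}. By theorem \ref{nonaffine} it suffices that $g(O)/\lambda(O)$ takes two values. If it does not, multiply $Q$ by a function that equals $1$ on one closed orbit and $1+\epsilon$ on another. This multiplies $g$ by the same factors on these orbits.
\cqd

\end{document}
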